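\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,hyperref}
\newcommand{\Mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eop}{\hfill$\Box$}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{Does the Forward-Backward Test Need Mixing: Testing for the Markov Property without Stationarity or Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward-backward test of Shi, Wan, Song, Lu and Leng checks the Markov assumption (MA) in sequential decision making. Its validity was established for stationary, geometrically ergodic chains. We prove that the same test, with the same critical value, has asymptotically exact size without stationarity, ergodicity or mixing. The chain may be time-inhomogeneous, reducible, null recurrent or transient, and the covariance matrix of the statistic may remain random in the limit. We need only a mild growth restriction, either on the number of frequencies or on the dimension and logarithmic moment of the states. Our bound holds in finite samples, allows exponentially many frequencies, and requires a product rate for the two learners and a single nondegenerate coordinate. It rests on a new high-dimensional mixed normal approximation for products of forward and backward innovations of a Markov chain.
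\end{abstract}

\section{Introduction}
Most reinforcement learning algorithms model the data by a Markov decision process (MDP). \citet{shi2020} proposed to check the underlying Markov assumption (MA) by correlating the residuals of a forward and a backward prediction task. Their main result (Theorem 3 there) shows that the size of this test tends to the nominal level as either the number $n$ of trajectories or their length $T$ diverges. It assumes (C1) a fixed behavior policy, (C2) strict stationarity, (C3) geometric ergodicity when $T\to\infty$, and (C4) that both learners converge polynomially faster than $(nT)^{-1/4}$. It also assumes that every coordinate of the statistic has variance bounded away from zero.

Conditions (C2) and (C3) exclude trends, unit roots and irreversible changes such as disease progression. They may look indispensable. The statistic is a martingale, and a martingale normalized by a random quadratic variation is in general not normal, as unit root regression and optional stopping show. We show that the forward-backward statistic does not have this problem.

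\subsection{Contributions and advances of our analysis}
First, we remove stationarity and ergodicity without changing the test (Theorem \ref{thmmain}). The transition kernels and the Markov behavior policies may vary over time and across trajectories. With $N=n(T+1)$ observations and at most $N^{1/2-\gamma}$ frequencies, $\gamma>0$, the test is valid for \emph{every} Markov chain on which the learners are accurate and the statistic is nondegenerate. For more frequencies, a bound on the dimension and a logarithmic moment of the states is enough.

Second, we prove a mixed normal approximation for maxima of sums of forward-backward products (Theorem \ref{thmclt}). The quadratic variation need not converge or concentrate. We reveal a short summary of its future part in advance. This gives the statistic a drift, but the drift is a martingale in reverse time and is therefore negligible.

Third, we weaken the remaining conditions and give an explicit error bound. The number $B$ of frequencies may grow like $\exp(N^c)$ for a small $c>0$, and the number $Q$ of lags may still be proportional to $T$. Either learner may converge at a logarithmic rate if the other compensates. Only the largest variance needs a lower bound.\footnote{We read Theorem 3 of \citet{shi2020} as it is proved there: $B$ is polynomial in $nT$, $Q\le\min(\rho_0T,T-2)$, and the critical value is an upper $\alpha$-quantile. The printed theorem has $\log B$ for $B$ and $\max$ for $\min$, and the printed algorithm has $\alpha/2$.}

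Lastly, we verify all of our conditions for a null recurrent MDP whose covariance matrix stays random. We also show that the Markov restriction on the policy cannot be dropped: under a history-dependent policy the size can be arbitrarily close to one, even with exact learners.

\subsection{Related work}
\citet{ait2010} and \citet{chen2012} test the Markov property of stationary time series. The closest successor of \citet{shi2020} is \citet{zhou2023}, who treat a single trajectory with deep generative learners. They assume stationarity, exponential $\beta$-mixing and compact support. Appendix A.2 of \citet{shi2020} discusses relaxing (C2), but keeps (C3). \citet{wieck2025} test conditional independence in nonstationary series, under decaying functional dependence and with $O(T^{1/8})$ coordinates. Product rates are familiar from that paper and from \citet{cherno2018} and \citet{shah2020}. For independent data, \citet{vijay2026} shows that one nondegenerate coordinate suffices to calibrate a maximum. Our main contribution is to dispense with weak dependence.

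The high-dimensional martingale limit theorems of \citet{belloni2018} and \citet{su2026} need the quadratic variation to be close to a deterministic matrix. Classical mixed normal limits need it to converge in probability, together with a condition such as nesting of the filtrations \citep{hall1980}. \citet{koike2019} obtains high-dimensional mixed normal limits for Skorohod integrals by Malliavin calculus. Close in spirit to our work is the central limit theorem without mixing of \citet{comets1998}. Their summands are centered given all other sites of a random field, which ours are not.

Our proof borrows the smooth maximum of \citet{cck2013} and Maurey's sampling argument \citep{pisier1981}. It also uses the fact that entropy controls the drift caused by enlarging a filtration \citep{yor1985,ankirchner2006}. The new step is to combine this fact with a reverse martingale inequality.

\subsection{Organization of the paper}
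Section \ref{secmodel} describes the model. Section \ref{sectest} recalls the test and states our theorems. Section \ref{secselect} gives a consequence for model selection, and Section \ref{secexamples} contains two examples. Extensions and proofs are in the appendices.

\section{Model setup}\label{secmodel}
We observe $n$ independent trajectories of state-action pairs $X_{j,t}=(S_{j,t}^\top,A_{j,t})^\top\in\mathbb{R}^{p+1}$, for $1\le j\le n$ and $0\le t\le T$, where $T\ge2$. Rewards are included in the states. The null hypothesis is
\[
\mathrm{H}_0:\quad \prob(S_{j,t+1}\in\cdot\mid X_{j,0},\dots,X_{j,t})=\mathcal{P}_{j,t}(\cdot\,;X_{j,t})\quad\text{for all }j,t,
\]
for some kernels $\mathcal{P}_{j,t}$. The usual MDP has a single kernel. We make one assumption on the actions.

\medskip
\noindent (A1) Given $S_{j,t}$ and $X_{j,0},\dots,X_{j,t-1}$, the action $A_{j,t}$ is drawn from some $\pi_{j,t}(\cdot|S_{j,t})$.
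\medskip

Under $\mathrm{H}_0$ and (A1), each trajectory is a Markov chain with an arbitrary initial law. Its forward and backward conditional characteristic functions (CCFs) are
\[
\varphi_{j,t}(\mu|x)=\Mean\{\exp(i\mu^\top S_{j,t+1})|X_{j,t}=x\},\qquad
\psi_{j,t}(\nu|x)=\Mean\{\exp(i\nu^\top X_{j,t-1})|X_{j,t}=x\}.
\]
For any vector or array, $\|\cdot\|$ is the largest modulus of an entry and $\|\cdot\|_1$ is the sum of the moduli. For a positive semidefinite matrix $U$, possibly random, we write $Z_U=U^{1/2}Z$, where $Z$ is standard normal and independent of everything else.

\section{Testing the Markov assumption}\label{sectest}
\subsection{Forward-Backward Learning}
We recall the test of \citet{shi2020}. Draw $B$ independent standard normal frequency pairs $(\mu_b,\nu_b)\in\mathbb{R}^p\times\mathbb{R}^{p+1}$. Split the $n\ge2$ trajectories into a fixed number $\mathbb{L}\ge2$ of folds. For trajectory $j$, let $\widehat\varphi_{j,t}$ and $\widehat\psi_{j,t}$ be learners trained on the folds that do not contain $j$. They may, but need not, depend on $t$. We assume throughout that their moduli are bounded by a constant $C_0$. The residuals are
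\[
\widehat\varepsilon_{j,t,b}=\exp(i\mu_b^\top S_{j,t+1})-\widehat\varphi_{j,t}(\mu_b|X_{j,t}),\qquad
\widehat\eta_{j,t,b}=\exp(i\nu_b^\top X_{j,t-1})-\widehat\psi_{j,t}(\nu_b|X_{j,t}).
\]
For $0\le q\le Q$, let $\Gamma_{q,j,t}\in\mathbb{R}^{2B}$ list the real and imaginary parts of $\widehat\varepsilon_{j,t+q,b}\,\widehat\eta_{j,t,b}$ over $b$. Set
\[
\widehat S=\max_{0\le q\le Q}\bigg\|\sum_{j=1}^n\sum_{t=1}^{T-q-1}\frac{\Gamma_{q,j,t}}{\sqrt{n(T-q-1)}}\bigg\|,\qquad
\widehat\Sigma^{(q)}=\sum_{j=1}^n\sum_{t=1}^{T-q-1}\frac{\Gamma_{q,j,t}\Gamma_{q,j,t}^\top}{n(T-q-1)}.
\]
Let $\widehat V$ be block diagonal with blocks $\widehat\Sigma^{(0)},\dots,\widehat\Sigma^{(Q)}$. For a deterministic $U$ and $0<\alpha<1$, put $c_\alpha(U)=\inf\{z:\prob(\|Z_U\|>z)\le\alpha\}$. The test rejects when $\widehat S>\widehat c_\alpha=c_\alpha(\widehat V)$. We write
\[
d=2B(Q+1),\qquad L=\log(dN).
\]

\subsection{A mixed normal approximation}\label{secclt}
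We first study the statistic with exact residuals, in a general setting. Let $Y_1,\dots,Y_N$, $N\ge3$, be any Markov chain on a Euclidean space, not necessarily homogeneous. Let $f,g$ be measurable maps into $\mathbb{C}^B$ with $\|f(y)\|,\|g(y)\|\le1$. The forward and backward innovations are
\[
\varepsilon_s=f(Y_{s+1})-\Mean\{f(Y_{s+1})|Y_s\},\qquad \eta_t=g(Y_{t-1})-\Mean\{g(Y_{t-1})|Y_t\}.
\]
For $0\le q\le Q\le N$, take deterministic real weights $|w_{s,q}|\le N^{-1/2}$ that vanish unless $2\le s-q\le s\le N-1$. Index the coordinates of $\mathbb{R}^d$ by $a=(q,b,\iota)$ with $\iota\in\{1,-i\}$, and define
\[
\xi_{s,a}=w_{s,q}\mathrm{Re}(\iota\,\varepsilon_{s,b}\,\eta_{s-q,b}),\qquad M=\sum_s\xi_s,\qquad U_v=\sum_{s\ge v}[\xi_s\xi_s^\top],\qquad V=U_1.
\]
Here $[\,\cdot\,]$ sets to zero the entries whose two indices have different lags $q$.

Our bound depends on how briefly the future variation $U_v$ can be described. Call a pair $(H,\kappa)$ with $H\ge1$ and $\kappa>0$ \emph{attainable} if, for all $1\le u\le v\le N$, there exist
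\begin{itemize}
\item a random element $\omega$, independent of the chain,
\item a summary $W\in\{1,\dots,\lfloor e^H\rfloor\}$ that is a function of $(\omega,Y_v,\dots,Y_N)$, and
\item a positive semidefinite matrix $\widetilde U$ that is a function of $(\omega,W,Y_1,\dots,Y_u)$,
\end{itemize}
such that $(\Mean\|U_v-\widetilde U\|^2)^{1/2}\le\kappa+32(v-u)/N$. Let
\[
\Delta=\inf\big\{\kappa^{1/2}+\kappa^{-1}(H/N)^{1/2}:(H,\kappa)\text{ is attainable}\big\}.
\]
Note that $\Delta\ge N^{-1/2}$.

\begin{thm}\label{thmclt}
Let $0<\delta\le1$. Let $c$ be a real function on the positive semidefinite matrices with $|c(U)-c(U')|\le(L/\delta)^2\|U-U'\|$. Then, for a universal constant $C$,
\begin{align*}
\prob\{\|M\|>c(V)+2\delta\}&\le\prob\{\|Z_V\|>c(V)\}+C(L/\delta)^4\Delta,\\
\prob\{\|Z_V\|>c(V)+2\delta\}&\le\prob\{\|M\|>c(V)\}+C(L/\delta)^4\Delta.
\end{align*}
\end{thm}

Both the Gaussian covariance and the threshold depend on the random matrix $V$. The idea of the proof is as follows. Knowing $W$ shifts the conditional means of the $\varepsilon_s$ by amounts $\bar\varepsilon_s$ with $\sum_{s<v}\Mean\|\bar\varepsilon_s\|^2\le2H$. For a general martingale, this allows a drift of order $\sqrt H$, so that even one bit about the future matters. Here each $\bar\varepsilon_s$ depends only on the present and the future, and it is multiplied by a backward innovation. The terms of the drift therefore cancel, leaving order $\sqrt{LH/N}$.

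The next lemma bounds $\Delta$. Its first part places no restriction on the dependence. We call a chain geometrically $\beta$-mixing if, for constants $C_1$ and $\rho<1$ and all $t,k$, the joint law of $(Y_s)_{s\le t}$ and $(Y_s)_{s\ge t+k}$ is within $C_1\rho^k$ of the product of its marginals in total variation.

\begin{lemma}\label{lemmadelta}
(i) Let $\Pi$ be a measurable map of the state space into itself with at most $e^h$ values, where $h\ge1$. Put $\varrho(y)=\|f(y)-f(\Pi y)\|+\|g(y)-g(\Pi y)\|$ and $\tau^2=N^{-1}\sum_t\Mean\varrho^2(Y_t)$. Then
\[
\Delta\le C\big\{\tau^{1/2}+(Lh\sqrt{Q+1}/N)^{1/10}\big\}.
\]
(ii) If the chain consists of $n$ independent pieces of equal length, then $\Delta\le CL^{1/4}n^{-1/8}$.\\
(iii) If the chain is geometrically $\beta$-mixing, then $\Delta\le CL^{1/4}N^{-1/8}$.\\
The constant $C$ is universal in (i) and (ii), and depends on $C_1$ and $\rho$ in (iii).
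\end{lemma}

\subsection{Bidirectional asymptotics}
We return to the test. Since there may be no stationary law, we measure the learners on the held-out trajectories:
\[
e_\varphi^2=\max_b\frac1N\sum_{j=1}^n\sum_{t=1}^{T-1}\big|\widehat\varphi_{j,t}(\mu_b|X_{j,t})-\varphi_{j,t}(\mu_b|X_{j,t})\big|^2.
\]
Define $e_\psi$ in the same way from $\widehat\psi_{j,t}$, $\psi_{j,t}$ and $\nu_b$. Let $\widehat\sigma^2$ be the \emph{largest} diagonal entry of $\widehat V$, and let
\[
m_X=\frac1N\sum_{j,t}\Mean\log(e+\|X_{j,t}\|),\qquad
\theta=\min\bigg\{\frac1n,\ \frac{\min(B,\,p\,m_X)\sqrt{Q+1}}{N}\bigg\}.
\]
If the trajectories happen to be geometrically $\beta$-mixing, one may take $\theta=1/N$ instead. The constants below then also depend on $C_1$ and $\rho$. Our asymptotic conditions are as follows.

\medskip
\noindent (A2) $L^4(e_\varphi+e_\psi)=o_p(1)$ and $L\sqrt N\,e_\varphi e_\psi=o_p(1)$.\\
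(A3) $1/\widehat\sigma=O_p(1)$.\\
(A4) For some $\gamma>0$, $\theta=O(N^{-\gamma})$ and $\log B=O(N^{\gamma/150})$.
\medskip

Condition (A2) is a product rate condition. Without mixing, it can be checked by Markov's inequality. For instance, if a learner is the CCF of an estimated kernel, its error at every frequency is at most twice the total variation error of that kernel. Appendix \ref{sechomog} shows that a time-homogeneous backward learner can satisfy (A2) in a nonstationary chain. Condition (A3) concerns a single coordinate. This matters because the variance of a coordinate vanishes as $\mu_b\to0$.

Condition (A4) does not restrict the dependence. If $B\le N^{1/2-\gamma}$, it holds for every chain and every $p$. For larger $B$, its first part holds when $p\,m_X\le N^{1/2-\gamma}$. This includes every chain of fixed dimension with some positive moment growing at most polynomially in $N$.

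\begin{thm}\label{thmmain}
Suppose $\mathrm{H}_0$ and (A1) hold, and $Q\le\min(\rho_0T,T-2)$ for some $\rho_0<1$. There is a constant $C$, depending only on $\alpha,\rho_0,\mathbb{L}$ and $C_0$, such that for all $\sigma,r_1,r_2\in(0,1]$,
\begin{equation}\label{eqmain}
\begin{split}
\big|\prob(\widehat S>\widehat c_\alpha)-\alpha\big|\le{}&\frac C\sigma\Big(L^2\theta^{1/70}+L^{4/3}r_1^{1/3}+Lr_2\Big)\\
&+2\,\prob\big(\widehat\sigma<\sigma\ \text{ or }\ e_\varphi+e_\psi>r_1\ \text{ or }\ \sqrt N e_\varphi e_\psi>r_2\big).
\end{split}
\end{equation}
If (A2)--(A4) also hold, then $\prob(\widehat S>\widehat c_\alpha)\to\alpha$ whenever $n\to\infty$ or $T\to\infty$. The law of the data and the dimension $p$ may change with $n$ and $T$.
\end{thm}

Theorem \ref{thmmain} contains Theorem 3 of \citet{shi2020}. Indeed, (C1) gives (A1). Conditions (C2) and (C3) give geometric $\beta$-mixing \citep[Theorem 3.7]{bradley2005}, which is automatic for bounded $T$, and so (A4) holds for polynomial $B$. Step 1 of their proof shows that (C4) then yields $e_\varphi^2+e_\psi^2=O_p(N^{-c_0}+N^{-1}\log^2N)$ with $c_0>1/2$, which gives (A2). Their variance condition bounds all diagonal entries of $\widehat V$ from below with probability tending to one, which gives (A3).

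As the procedure is unchanged, the wider validity costs no power. We have not optimized the exponents, and we do not know whether the restriction on $\theta$ is necessary. Appendix \ref{secsingle} treats a single trajectory.

\section{Model selection}\label{secselect}
\citet{shi2020} estimate the order of an MDP by testing states built from the last $k=1,2,\dots$ measurements and stopping at the first acceptance. Suppose that the transitions and the behavior policies depend only on the last $k_0$ measurements. The $k_0$-th concatenated process then satisfies $\mathrm{H}_0$ and (A1). The procedure goes past $k_0$ only if the $k_0$-th test rejects. If (A2)--(A4) hold for that test, Theorem \ref{thmmain} bounds the probability of this by $\alpha+o(1)$, whether or not the system is ergodic.

\section{Examples}\label{secexamples}
\subsection{A null recurrent MDP}
Let $n=\mathbb{L}=2$, $T\to\infty$ and $Q\le\rho_0T$, and let $B$ be polynomial in $T$. The state is an integer that starts at $0$, and the policy is $A_{j,t}=\mathbb{I}(S_{j,t}>0)$. Under action $a$, the state moves by $+1$ or $-1$ with probability $p_a/2$ each, and otherwise stays. The numbers $p_0\ne p_1$ in $(0,1)$ are unknown. The chain is reversible with respect to the infinite measure with masses $1/p_{\mathbb{I}(s>0)}$. It has no stationary law, so (C2) and (C3) both fail.

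Estimate $p_a$ by the proportion $\widehat p_a$ of moves under action $a$ in the other trajectory. Use the resulting kernel for both learners, as reversibility suggests. The chain is a simple random walk with geometric holding times of bounded mean. By the arcsine law, the time spent under each action is of exact order $T$ in probability. The error $\widehat p_a-p_a$ is a martingale of variance at most $T$ divided by this time. Hence $\widehat p_a-p_a$ and $e_\varphi$ are $O_p(T^{-1/2})$. As $S_{j,T}$ takes at most $2T+1$ values, the right side of \eqref{eqentropy} below is at most $2\log\{(2T+1)/\min(p_0,p_1)\}$. So $e_\psi=O_p(\sqrt{\log T/T})$, and (A2) holds.

For almost every $(\mu_1,\nu_1)$, the moduli of the two limiting learners take finitely many values, all below one. The products $|\widehat\varepsilon_{j,t,1}\widehat\eta_{j,t,1}|$ are thus uniformly bounded away from zero in probability, which gives (A3). Finally, $m_X\le\log(e+T)$ gives (A4). The size of the test therefore tends to $\alpha$.

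In this example $\widehat V$ does not concentrate, even given the frequencies. Its two diagonal entries with $q=0$ and $b=1$ sum to the average of $|\widehat\varepsilon_{j,t,1}|^2|\widehat\eta_{j,t,1}|^2$. Pass to exact residuals, and then replace each factor by its conditional mean given $X_{j,t}$. The last two errors are averages of bounded forward and backward martingale differences. The sum is therefore $v_1O_T+v_0(1-O_T)+o_p(1)$, where $O_T$ is the proportion of time spent under action $1$ and
\[
v_a=\{1-(1-p_a+p_a\cos\mu_1)^2\}\{1-(1-p_a+p_a\cos\nu_{1,1})^2\}.
\]
Almost surely $v_0\ne v_1$. By the arcsine law, $O_T$ falls in any fixed neighborhood of $0$, and in any fixed neighborhood of $1$, with probability bounded away from zero.

\subsection{A history-dependent policy}
With exact learners, the statistic is a forward martingale under $\mathrm{H}_0$ whatever the policy. The next result shows that this is not enough.

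\begin{prop}\label{propfail}
For every $\epsilon>0$ there are a time-homogeneous MDP and history-dependent behavior policies such that (A2)--(A4) hold with $n=2$, $B=1$, $Q=0$ and $e_\varphi=e_\psi=0$, but $\liminf_{T\to\infty}\prob(\widehat S>\widehat c_\alpha)\ge1-\epsilon$.
\end{prop}

The policy in the proof monitors the statistic and freezes the system when it is large. A Markov chain cannot do this, since its future is independent of $\eta_t$ given the state at time $t$.

\appendix
\section{Additional details regarding the test}
\subsection{Time-homogeneous backward learners}\label{sechomog}
Even with a fixed kernel and policy, the backward CCF of a nonstationary chain depends on $t$. The classical dissipation of relative entropy bounds this dependence on average. We drop the index $j$. Suppose the kernel $P$ of $(X_t)$ has a $\sigma$-finite invariant measure $\mathbb{F}$. Define the reversed kernel by $\mathbb{F}(dx)P(x,dy)=\mathbb{F}(dy)P^*(y,dx)$, and let $\psi^*$ be its CCF. If $X_0$ has a density $f_0$ with respect to $\mathbb{F}$, then $X_t$ has the density $f_t(y)=\int f_{t-1}(x)P^*(y,dx)$, and
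\begin{equation}\label{eqentropy}
\sum_{t=1}^T\Mean\sup_\nu|\psi_t(\nu|X_t)-\psi^*(\nu|X_t)|^2\le2\,\Mean\log\frac{f_0(X_0)}{f_T(X_T)}.
\end{equation}
Indeed, given $X_t=y$, the law of $X_{t-1}$ has density $f_{t-1}(\cdot)/f_t(y)$ with respect to $P^*(y,\cdot)$. By Pinsker's inequality, the $t$-th term is at most $2\,\Mean\log\{f_{t-1}(X_{t-1})/f_t(X_t)\}$. These log likelihood ratios have integrable negative parts, so the sum telescopes. When $\mathbb{F}$ is a probability measure, the right side is at most $2\,\Mean\log f_0(X_0)$, however slowly the chain mixes.

\subsection{Validity with a single trajectory}\label{secsingle}
As in \citet{zhou2023}, cut one trajectory into consecutive pieces $(X_{j,t})_{0\le t\le T}$, $j=0,\dots,n$, with $n$ fixed. Train the learners for piece $j$ on the earlier pieces, and compute the test from pieces $1,\dots,n$. In the definition of $\psi_{j,t}$, condition on $(X_{j,t},X_{j,0})$ in place of $X_{j,t}$. Then Theorem \ref{thmmain} holds with $\theta=\min(B,p\,m_X)\sqrt{Q+1}/N$ and $\mathbb{L}=n$.

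Two changes are needed in Appendix \ref{secproofmain}. First, let $Y$ list the pairs $(X_{j,t},X_{j,0})$. They form a Markov chain, and $f$, $g$ and $\Pi$ use only the first component. Second, in Step 2, treat each piece as a fold, and condition on the earlier pieces and on $X_{j,0}$. Piece $j$ is then a Markov chain with CCFs $\varphi_{j,t}$ and $\psi_{j,t}$, and its learners are deterministic. That step uses nothing else.

For a stationary, geometrically $\beta$-mixing chain, the extra conditioning is harmless. By comparison with the law under which $X_{j,0}$ is independent of $(X_{j,t-1},X_{j,t})$, it changes the backward kernel by $O(\rho^t)$ in mean total variation. It thus changes $e_\psi$ by $O_p(T^{-1/2})$, which under (A4) does not affect (A2).

\section{Technical proofs}
The constant $C$ may change from line to line. In the setting of Section \ref{secclt}, let $\mathcal{F}_s=\sigma(Y_1,\dots,Y_s)$ and $\mathcal{B}_t=\sigma(Y_t,\dots,Y_N)$. The Markov property says that $\mathcal{F}_t$ and $\mathcal{B}_t$ are independent given $Y_t$. Hence
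\begin{equation}\label{eqtwosided}
\Mean(\varepsilon_s|\mathcal{F}_s)=0,\qquad\Mean(\eta_t|\mathcal{B}_t)=0.
\end{equation}
Also, $\varepsilon_s$ is a function of $(Y_s,Y_{s+1})$ and $\eta_t$ is a function of $(Y_{t-1},Y_t)$. Both have norm at most $2$, so $\|\xi_s\|\le4N^{-1/2}$.

\subsection{Auxiliary results}
\begin{lemma}\label{lemmamax}
Consider at most $d^2$ variables $D_a$. Suppose each is a sum of at most $N$ real martingale differences in its own filtration. Suppose the absolute differences have predictable bounds whose squares sum to at most $G$, where $G\le C_2$ is a random variable common to all $a$ and $C_2\ge1$. Then, with probability at least $1-N^{-4}$,
\[
\max_a|D_a|\le C\{L(G+1/N)\}^{1/2}.
\]
Moreover, $\Mean\max_a|D_a|^l\le CL^{l/2}\Mean(G+1/N)^{l/2}$ for $1\le l\le4$. Here $C$ depends only on $C_2$.
\end{lemma}
\textbf{Proof:} Let $G_a\le G$ be the sum of the squared bounds. Hoeffding's lemma gives $\Mean\exp(xD_a-x^2G_a/2)\le1$ for all $x$. Hence $\prob(|D_a|\ge z,\,G\le y)\le2\exp\{-z^2/(2y)\}$. Apply this with $y=2^k/N$ for $0\le k\le\lceil\log_2(C_2N)\rceil$ and $z=C\sqrt{Ly}$, and take a union bound over $a$ and $k$. For the moments, use $|D_a|\le\sqrt{C_2N}$ on the exceptional event. \eop

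\medskip
We next introduce the smoothing. For any $\delta>0$, let $\lambda=L/\delta$ and $F(x)=\lambda^{-1}\log\sum_a2\cosh(\lambda x_a)$. Then $\|x\|\le F(x)\le\|x\|+\delta$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a deterministic $U$, set
\[
\phi(x,z)=\chi\{(F(x)-z)/\delta\},\qquad\Phi(x,U,z)=\Mean\phi(x+Z_U,z).
\]
Then
\begin{equation}\label{eqsandwich}
\mathbb{I}(\|x\|>z+2\delta)\le\phi(x,z)\le\mathbb{I}(\|x\|>z).
\end{equation}
Let $\nabla$ denote differentiation in $x$. The array $\lambda^{1-l}\nabla^lF$ is the $l$-th cumulant array of a random signed coordinate vector, so $\|\nabla^lF\|_1\le C\lambda^{l-1}$ for $1\le l\le4$. By the chain rule, the $l$-th derivative of $\phi$ in $(x,z)$ has $\ell_1$ norm at most $C\lambda^l/L$. The same then holds for $\Phi$. Along the segment from $U'$ to $U$, the derivative of $\Phi$ is $\langle\nabla^2\Phi,U-U'\rangle/2$, by Gaussian integration by parts. Consequently
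\begin{align}
\|\nabla^l\Phi\|_1&\le C\lambda^l/L, &&1\le l\le4,\label{eqder}\\
\|\nabla^l\Phi(x,U,z)-\nabla^l\Phi(x,U',z')\|_1&\le CL^{-1}\big(\lambda^{l+2}\|U-U'\|+\lambda^{l+1}|z-z'|\big), &&0\le l\le2.\label{eqlip}
\end{align}

\begin{lemma}\label{lemmagauss}
Let $U,U'$ be deterministic positive semidefinite matrices.\\
(i) If $0<\beta<\beta+y<1$, then $c_{\beta+y}(U)\le c_\beta(U')+C(L\|U-U'\|/y)^{1/2}$.\\
(ii) If $z,y>0$, then $\prob(z\le\|Z_U\|\le z+y)\le CLy/z+2/N$.
\end{lemma}
\textbf{Proof:} By \eqref{eqsandwich} and \eqref{eqlip}, $\prob(\|Z_U\|>z+2\delta)\le\prob(\|Z_{U'}\|>z)+CL\delta^{-2}\|U-U'\|$ for every $\delta>0$. For (i), we may assume $U\ne U'$. Take $z=c_\beta(U')$ and choose $\delta$ so that the last term equals $y$.

For (ii), the coordinates with standard deviation below $z/\sqrt{2L}$ all have modulus below $z$, except with probability $2de^{-L}=2/N$. To the other coordinates and their negatives, apply Nazarov's inequality \citep[Theorem 1]{cck2017}: the maximum of $k$ jointly Gaussian centered variables with standard deviations at least $s$ falls in a given interval of length $y$ with probability at most $y(\sqrt{2\log k}+2)/s$. \eop

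\medskip
A sharper form of (ii) is given by \citet{vijay2026}.

\subsection{Proof of Theorem \ref{thmclt}}
Fix an attainable pair $(H,\kappa)$ and write $\Delta'=\kappa^{1/2}+\kappa^{-1}(H/N)^{1/2}$. By \eqref{eqsandwich}, it is enough to show
\begin{equation}\label{eqgoal}
\big|\Mean\Phi(M,0,c(V))-\Mean\Phi(0,V,c(V))\big|\le C\lambda^4\Delta'.
\end{equation}
We have $\lambda\ge L\ge1$, and we may assume $\lambda^4\Delta'\le1$. Let $K=\lceil1/\kappa\rceil$. Then $H\le N$, $\lambda^2\le K\le N$ and $K\le2/\kappa$.

Put $s_k=1+\lfloor k(N-1)/K\rfloor$ for $0\le k\le K$. The blocks $I_k=\{s:s_{k-1}\le s<s_k\}$ have at most $2N/K$ elements. Let $M_k$ and $V_k$ be the sums of $\xi_s$ and $[\xi_s\xi_s^\top]$ over $I_k$, and let $M_{<k}$ and $V_{<k}$ be the sums over the earlier blocks. By \eqref{eqtwosided} and Lemma \ref{lemmamax},
\begin{equation}\label{eqblock}
\|V_k\|\le32/K,\qquad\Mean\|M_k\|^l\le C(L/K)^{l/2}\quad(1\le l\le4).
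\end{equation}
The difference in \eqref{eqgoal} telescopes into $\sum_{k=1}^K\Mean R_k$, where
\[
R_k=\Phi(M_{<k}+M_k,U_{s_k},c(V))-\Phi(M_{<k},U_{s_k}+V_k,c(V)).
\]
Fix $k$, put $u=s_{k-1}$ and $v=s_k$, and take the corresponding $\omega$, $W$ and $\widetilde U$. Let $\mathcal{G}_s=\mathcal{F}_s\vee\sigma(\omega,W)$. In Steps 1 and 2 we control the first two moments of $M_k$ given $\mathcal{G}_u$. In these steps we hold $\omega$ fixed, which does not change the law of the chain. In Step 3 we bound $\Mean R_k$.

\subsubsection{Step 1}
For $s\in I_k$, let $\bar\varepsilon_s=\Mean(\varepsilon_s|\mathcal{G}_s)$. It is the difference of the integrals of $f$ under the laws of $Y_{s+1}$ given $(\mathcal{F}_s,W)$ and given $\mathcal{F}_s$. Pinsker's inequality therefore bounds $\Mean\|\bar\varepsilon_s\|^2$ by twice the conditional mutual information $I(Y_{s+1};W|Y_1,\dots,Y_s)$. By the chain rule, these informations sum to at most the entropy of $W$. Thus
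\begin{equation}\label{eqinfo}
\sum_{s\in I_k}\Mean\|\bar\varepsilon_s\|^2\le2H.
\end{equation}
Since $s<v$, the pair $(\varepsilon_s,W)$ is $\mathcal{B}_s$-measurable, and so is independent of $\mathcal{F}_s$ given $Y_s$. Hence
\begin{equation}\label{eqkey}
\bar\varepsilon_s=\Mean(\varepsilon_s|Y_s,W),\quad\text{which is $\mathcal{B}_s$-measurable.}
\end{equation}
Let $\bar\xi_s=\Mean(\xi_s|\mathcal{G}_s)$ and $D=\sum_{s\in I_k}\bar\xi_s$. As $\eta_{s-q}$ is $\mathcal{F}_s$-measurable,
\[
D_a=\sum_{t:\,t+q\in I_k}w_{t+q,q}\mathrm{Re}(\iota\,\bar\varepsilon_{t+q,b}\,\eta_{t,b}).
\]
By \eqref{eqtwosided} and \eqref{eqkey}, the term with index $t$ is $\mathcal{B}_{t-1}$-measurable and has mean zero given $\mathcal{B}_t$. Its absolute value has the $\mathcal{B}_t$-measurable bound $2N^{-1/2}\|\bar\varepsilon_{t+q}\|$. So $D_a$ is a martingale sum when $t$ runs backward. Apply Lemma \ref{lemmamax} with $G=4N^{-1}\sum_{s\in I_k}\|\bar\varepsilon_s\|^2\le16$. With \eqref{eqinfo}, this gives
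\begin{equation}\label{eqdrift}
\Mean\|D\|^2\le CLH/N.
\end{equation}
Since $\Mean(M_k|\mathcal{G}_u)=\Mean(D|\mathcal{G}_u)$, we obtain
\begin{equation}\label{eqfirst}
\Mean\|\Mean(M_k|\mathcal{G}_u)\|\le C(LH/N)^{1/2}.
\end{equation}

\subsubsection{Step 2}
The vectors $\xi_s-\bar\xi_s$ are martingale differences for $(\mathcal{G}_s)$. Therefore
\[
(M_k-D)(M_k-D)^\top-\sum_{s\in I_k}(\xi_s-\bar\xi_s)(\xi_s-\bar\xi_s)^\top
\]
has mean zero given $\mathcal{G}_u$. Its distance from $M_kM_k^\top-\sum_{s\in I_k}\xi_s\xi_s^\top$ is at most
\[
2\|M_k\|\|D\|+\|D\|^2+\frac CN\sum_{s\in I_k}\|\bar\varepsilon_s\|.
\]
By \eqref{eqblock}, \eqref{eqinfo}, \eqref{eqdrift}, the Cauchy--Schwarz inequality and $H\le N$, this has mean at most $CL(H/N)^{1/2}$.

It remains to remove the entries with different lags. Let $a$ and $a'$ have lags $q<q'$. Then $\varepsilon_s$ and $\eta_{s-q}$ are $\mathcal{B}_{s-q'}$-measurable, and $\xi_{s,a}\xi_{s,a'}$ is real-linear in $\eta_{s-q'}$. So $\sum_{s\in I_k}\xi_{s,a}\xi_{s,a'}$ is a backward martingale sum with increments at most $16/N$. Lemma \ref{lemmamax} gives $\Mean\|\sum_{s\in I_k}\xi_s\xi_s^\top-V_k\|\le C(L/N)^{1/2}$. Altogether,
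\begin{equation}\label{eqsecond}
\Mean\|\Mean(M_kM_k^\top-V_k|\mathcal{G}_u)\|\le CL(H/N)^{1/2}.
\end{equation}

\subsubsection{Step 3}
Given the chain, $\Phi(x,U_v+V_k,z)$ is the average of $\Phi(x+Z_{V_k},U_v,z)$ over $Z_{V_k}$. Expanding both terms of $R_k$ around $M_{<k}$ yields
\begin{equation}\label{eqtaylor}
R_k=\langle\nabla\Phi,M_k\rangle+\tfrac12\langle\nabla^2\Phi,M_kM_k^\top-V_k\rangle+R_k',
\end{equation}
where the derivatives are evaluated at $(M_{<k},U_v,c(V))$. By \eqref{eqder} and \eqref{eqblock},
\[
\Mean|R_k'|\le C\lambda^3L^{-1}\Mean(\|M_k\|^3+\|Z_{V_k}\|^3)\le C\lambda^3L^{1/2}K^{-3/2}\le C\lambda^4K^{-3/2}.
\]
Now move the evaluation point to $(M_{<k},\widetilde U,c(V_{<k}+\widetilde U))$, which is $\mathcal{G}_u$-measurable. Let $\zeta=\|U_v-\widetilde U\|+\|V_k\|$. Attainability gives $\Mean\zeta^2\le C/K^2$. Since $V=V_{<k}+V_k+U_v$, the threshold moves by at most $\lambda^2\zeta$. By \eqref{eqlip}, the first two terms of \eqref{eqtaylor} change by at most
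\[
CL^{-1}\zeta\{\lambda^4\|M_k\|+\lambda^5(\|M_k\|^2+\|V_k\|)\}.
\]
The mean of this is at most $C(\lambda^4K^{-3/2}+\lambda^5K^{-2})\le C\lambda^4K^{-3/2}$. At the new point we can condition on $\mathcal{G}_u$. By \eqref{eqder}, \eqref{eqfirst} and \eqref{eqsecond}, the two terms then have mean at most $C\lambda^2(H/N)^{1/2}$ in absolute value. Summing over $k$,
\[
\sum_{k=1}^K|\Mean R_k|\le C\{\lambda^4K^{-1/2}+\lambda^2K(H/N)^{1/2}\}\le C\lambda^4\Delta'.
\]
This proves \eqref{eqgoal}. \eop

\subsection{Proof of Lemma \ref{lemmadelta}}
\subsubsection{Part (i)}
Fix $u\le v$. Define $\varepsilon^\circ$, $\eta^\circ$ and $\xi^\circ$ by using $f\circ\Pi$ and $g\circ\Pi$ in place of $f$ and $g$. Then $\|\varepsilon_s-\varepsilon_s^\circ\|\le\varrho(Y_{s+1})+\Mean\{\varrho(Y_{s+1})|Y_s\}$, and a similar bound holds for $\eta_t$. Replacing $\xi$ by $\xi^\circ$ changes $U_v$ by at most
\[
\frac CN\Big(\sum_s\|\varepsilon_s-\varepsilon^\circ_s\|+\sum_t\|\eta_t-\eta^\circ_t\|\Big),
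\]
whose $L^2$ norm is at most $C\tau$. Next, for each lag $q$, discard the summands with $u<s-q\le v$. This changes each entry by at most $16(v-u)/N$. Call the resulting matrix $U^*$.

We estimate $U^*$ by sampling, and use a baby-step giant-step pattern to cover all lags with few time points. Let $r=\lceil\sqrt{Q+1}\rceil$, and write each lag as $q=q_0+rq_1$ with $0\le q_0,q_1<r$. Draw $J$ uniformly from $\{1-N,\dots,N\}$. Assign to lag $q$ the times $s=J+q_0$ and $t=J-rq_1=s-q$. Over all lags, there are at most $r$ forward times $s$ and $r$ backward times $t$.

For each forward time with $v\le s\le N-1$, draw $Y'_{s+1}$ and $Y''_{s+1}$ from the law of $Y_{s+1}$ given $Y_s$, and put
\[
\varepsilon_s'=f(\Pi Y_{s+1})-f(\Pi Y'_{s+1}),\qquad\varepsilon_s''=f(\Pi Y_{s+1})-f(\Pi Y''_{s+1}).
\]
For each backward time with $2\le t\le u$ or $v<t\le N$, define $\eta'_t$ and $\eta''_t$ likewise, using $g$ and two draws from the law of $Y_{t-1}$ given $Y_t$. All draws are conditionally independent. Each is generated from its conditioning state and a fresh uniform variable. Form $\xi'$ from $(\varepsilon',\eta')$ and $\xi''$ from $(\varepsilon'',\eta'')$.

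For $a,a'$ with a common lag $q$, estimate $U^*_{aa'}$ by $2N\xi'_{s,a}\xi''_{s,a'}$ if the summand with index $s=J+q_0$ and lag $q$ occurs in $U^*$, and by $0$ otherwise. This estimate is bounded by $32$. Each $s\in\{1,\dots,N\}$ is selected with probability $1/(2N)$. Given the chain and $J$, the variables $\xi'_{s,a}$ and $\xi''_{s,a'}$ are independent with means $\xi^\circ_{s,a}$ and $\xi^\circ_{s,a'}$. So the estimate is unbiased given the chain. Let $\bar U$ be the average of $m$ conditionally independent repetitions, with zeros in the entries with different lags. Hoeffding's inequality and a union bound give $\Mean\|\bar U-U^*\|^2\le CL/m$.

Let $\omega$ collect the variables $J$ and the uniform variables. Let $W$ list the three values of $\Pi$ used at each forward time and at each backward time $t>v$. Then $W$ is a function of $(\omega,Y_v,\dots,Y_N)$, and for each $\omega$ it has at most $e^{6mrh}$ values. The values used at backward times $t\le u$ are functions of $(\omega,Y_1,\dots,Y_u)$. So $\bar U$ is a function of $(\omega,W,Y_1,\dots,Y_u)$. Let $\widetilde U$ be a positive semidefinite matrix nearest to $\bar U$ in $\|\cdot\|$, chosen measurably. As $U_v$ is positive semidefinite, $\|U_v-\widetilde U\|\le2\|U_v-\bar U\|$. Hence $(6mrh,\kappa)$ is attainable for every $\kappa\ge C(\tau+\sqrt{L/m})$.

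Put $\kappa_0=(Lh\sqrt{Q+1}/N)^{1/5}$. If $\kappa_0>1$ the claim is trivial, because $(1,16)$ is attainable with $\widetilde U=0$. Otherwise take $m=\lceil L/\kappa_0^2\rceil$ and $\kappa=C(\tau+\kappa_0)$. Then $H/N\le C\kappa_0^3$, so $\Delta\le C(\tau^{1/2}+\kappa_0^{1/2})$.

\subsubsection{Parts (ii) and (iii)}
Here $W$ is constant and $H=1$. In (ii), changing one piece changes each entry of $U_v$ by at most $C/n$. The bounded differences inequality gives $\Mean\|U_v-\Mean U_v\|^2\le CL/n$. Take $\widetilde U=\Mean U_v$ and $\kappa=CL^{1/2}n^{-1/4}$.

In (iii), cut $\{1,\dots,N\}$ into intervals of length $\lceil N^{1/2}\rceil$, the last possibly shorter. Delete the last $\lceil N^{1/4}\rceil$ times of each full interval. For each lag, at most $CN^{3/4}$ summands involve a deleted time, and dropping them changes $U_v$ by at most $CN^{-1/4}$. The joint law of the shortened intervals is within $NC_1\rho^{N^{1/4}}\le C/N$ of the product of its marginals in total variation. Each of these $O(N^{1/2})$ intervals affects each entry by at most $CN^{-1/2}$. Let $\widetilde U$ be the mean of the trimmed sum under the product law. All entries are bounded by $16$, so the bounded differences inequality shows that $\kappa=CL^{1/2}N^{-1/4}$ is attainable. \eop

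\subsection{Proof of Theorem \ref{thmmain}}\label{secproofmain}
We condition on the folds and the frequencies, and average over them at the end. Let $Y_1,\dots,Y_N$ list $X_{1,0},\dots,X_{1,T},X_{2,0},\dots,X_{n,T}$. By $\mathrm{H}_0$, (A1) and independence, this is a Markov chain. For a state-action pair $X=(S^\top,A)^\top$, let $f_b(X)=\exp(i\mu_b^\top S)$ and $g_b(X)=\exp(i\nu_b^\top X)$.

The number $\varsigma=\{n(T-Q-1)/N\}^{1/2}\le1$ is bounded below by a constant depending on $\rho_0$. Multiplying every $\Gamma_{q,j,t}$ by $\varsigma$ leaves the test unchanged. From now on $\widehat S$, $\widehat V$ and $\widehat c_\alpha$ refer to the rescaled vectors, so that $\|\widehat V\|=\varsigma^2\widehat\sigma^2$. Put $w_{s,q}=\varsigma\{n(T-q-1)\}^{-1/2}\le N^{-1/2}$ if $s$ is the position of some $(j,t+q)$ with $1\le t\le T-q-1$, and $w_{s,q}=0$ otherwise. Then $\widehat S=\|\widehat M\|$, where $\widehat M$ and $\widehat V$ are the analogues of $M$ and $V$ with estimated residuals.

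In Step 1 we bound $\Delta$, in Step 2 we remove the learners, and in Step 3 we treat the random critical value.

\subsubsection{Step 1}
We claim that, outside a set of frequencies of probability at most $1/N$,
\begin{equation}\label{eqdelta}
\Delta\le CL^{1/4}\theta^{1/14}.
\end{equation}
Note that $1/N\le\theta\le1$. If $\theta=1/n$, use Lemma \ref{lemmadelta}(ii). In the mixing case use Lemma \ref{lemmadelta}(iii), since concatenating independent trajectories preserves the mixing bound.

Suppose $\theta=B\sqrt{Q+1}/N$. Cut each of the $2B$ unit circles in the range of $(f,g)$ into $N$ equal arcs. Let $\Pi$ pick one point from each resulting nonempty cell of the state space. Then $h=2B\log N$ and $\tau\le4\pi/N$, and Lemma \ref{lemmadelta}(i) gives \eqref{eqdelta}.

Suppose $\theta=p\,m_X\sqrt{Q+1}/N$, so that $p\le N$. Let $\bar\mu=1+\sum_b(\|\mu_b\|_1+\|\nu_b\|_1)$. By Markov's inequality, $\bar\mu\le4BpN$ with probability at least $1-1/N$, and then $\log\bar\mu\le CL$. Put $R=\exp(m_X\theta^{-2/7})$. On $[-R,R]^{p+1}$, let $\Pi$ round each coordinate toward zero to a multiple of $1/(N\bar\mu)$. Let $\Pi$ send all other points to $0$. Then we may take
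\[
h=(p+1)\log(3RN\bar\mu)\le CLp\,m_X\theta^{-2/7},
\]
and $\tau^2\le N^{-2}+16m_X/\log R\le C\theta^{2/7}$. Lemma \ref{lemmadelta}(i) gives $\Delta\le C\{\theta^{1/14}+(L^2\theta^{5/7})^{1/10}\}$, which implies \eqref{eqdelta}.

\subsubsection{Step 2}
Suppress the indices $j$ and $b$, and write
\[
\widehat\varepsilon_{t+q}\widehat\eta_t-\varepsilon_{t+q}\eta_t
=(\widehat\varepsilon_{t+q}-\varepsilon_{t+q})(\widehat\eta_t-\eta_t)+\varepsilon_{t+q}(\widehat\eta_t-\eta_t)+(\widehat\varepsilon_{t+q}-\varepsilon_{t+q})\eta_t.
\]
This is the decomposition of \citet{shi2020}. By the Cauchy--Schwarz inequality, the first term contributes at most $\sqrt Ne_\varphi e_\psi$ to $\|\widehat M-M\|$.

Fix a fold, and condition on the other folds and on any internal randomness of its learners. Then $\widehat\eta_t-\eta_t$ is a function of $X_{j,t}$, and $\widehat\varepsilon_{t+q}-\varepsilon_{t+q}$ is a function of $X_{j,t+q}$. Within the fold, the second term gives a forward martingale sum whose squared predictable bounds sum to at most $4e_\psi^2$. The third gives a backward martingale sum, with $4e_\varphi^2$ in place of $4e_\psi^2$. By Lemma \ref{lemmamax}, with probability at least $1-2\mathbb{L}N^{-4}$,
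\begin{equation}\label{eqnuis}
\|\widehat M-M\|\le\sqrt Ne_\varphi e_\psi+C\sqrt L\,(e_\varphi+e_\psi+N^{-1/2}).
\end{equation}
Since all residuals are bounded, the Cauchy--Schwarz inequality also gives $\|\widehat V-V\|\le C(e_\varphi+e_\psi)$.

Now set
\[
\delta=(L^3\Delta)^{1/5}+(Lr_1)^{1/3}+r_2.
\]
Let $\mathcal{E}$ be the event that \eqref{eqnuis} holds, $\widehat\sigma\ge\sigma$, $e_\varphi+e_\psi\le r_1$ and $\sqrt Ne_\varphi e_\psi\le r_2$. We will show that
\begin{equation}\label{eqtarget}
|\prob(\widehat S>\widehat c_\alpha)-\alpha|\le CL\delta/\sigma+2\prob(\mathcal{E}^c).
\end{equation}
We may assume $\delta\le c_*\sigma$ for a sufficiently small constant $c_*\le\min(\alpha,1-\alpha)/4$, since otherwise \eqref{eqtarget} is trivial. Then $\sqrt Lr_1\le\delta$, and $\sqrt{L/N}\le L^3\Delta\le\delta$. Hence, on $\mathcal{E}$,
\[
\|\widehat M-M\|\le C\delta,\qquad\|\widehat V-V\|\le C\delta^3/L,\qquad\|V\|\ge\varsigma^2\sigma^2/2.
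\]
By Lemma \ref{lemmagauss}(i), we also have on $\mathcal{E}$ that
\begin{equation}\label{eqcrit}
c_{\alpha+\delta}(V)-C\delta\le\widehat c_\alpha\le c_{\alpha-\delta}(V)+C\delta.
\end{equation}

\subsubsection{Step 3}
To apply Theorem \ref{thmclt}, we make the quantile Lipschitz. For $0<\beta<1-\delta$, let
\[
\widetilde c_\beta(U)=\inf_{U'\succeq0}\{c_\beta(U')+(L/\delta)^2\|U-U'\|\}.
\]
This function is $(L/\delta)^2$-Lipschitz. For $x\ge0$ we have $C(Lx/\delta)^{1/2}\le(L/\delta)^2x+C^2\delta$. So Lemma \ref{lemmagauss}(i) yields
\begin{equation}\label{eqenv}
c_{\beta+\delta}(U)-C\delta\le\widetilde c_\beta(U)\le c_\beta(U).
\end{equation}
Apply Theorem \ref{thmclt} to constant shifts of $\widetilde c_{\alpha+\delta}$ and $\widetilde c_{\alpha-2\delta}$. Its error term is $C(L/\delta)^4\Delta\le CL\delta$. Together with \eqref{eqcrit} and \eqref{eqenv}, this gives
\begin{align*}
\prob(\widehat S>\widehat c_\alpha)&\le\prob\{\|M\|>\widetilde c_{\alpha+\delta}(V)-C\delta\}+\prob(\mathcal{E}^c)\\
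&\le\prob\{\|Z_V\|>c_{\alpha+2\delta}(V)-C\delta\}+CL\delta+\prob(\mathcal{E}^c),\\
\prob(\widehat S>\widehat c_\alpha)&\ge\prob\{\|M\|>\widetilde c_{\alpha-2\delta}(V)+C\delta\}-\prob(\mathcal{E}^c)\\
&\ge\prob\{\|Z_V\|>c_{\alpha-2\delta}(V)+C\delta\}-CL\delta-\prob(\mathcal{E}^c).
\end{align*}
In the Gaussian probabilities, condition on $V=U$ with $\|U\|\ge\varsigma^2\sigma^2/2$. The other values of $V$ have probability at most $\prob(\mathcal{E}^c)$. Let $\beta=\alpha\pm2\delta\le(1+\alpha)/2$. Since $\|U\|$ is the largest variance of a coordinate of $Z_U$, we have $c_\beta(U)\ge\sigma/C$. Also,
\[
\prob\{\|Z_U\|>c_\beta(U)\}\le\beta\le\prob\{\|Z_U\|\ge c_\beta(U)\}.
\]
For small $c_*$, Lemma \ref{lemmagauss}(ii) shows that shifting the threshold by $C\delta$ changes these probabilities by at most $CL\delta/\sigma$. This proves \eqref{eqtarget}.

By \eqref{eqdelta}, $L(L^3\Delta)^{1/5}\le CL^2\theta^{1/70}$. The exceptional probabilities of order $1/N$ are absorbed in this term. Averaging over the folds and the frequencies gives \eqref{eqmain}.

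Finally, (A4) gives $L^2\theta^{1/70}=O(N^{\gamma/75-\gamma/70})=o(1)$. By (A2), we can choose $r_1=o(L^{-4})$ and $r_2=o(L^{-1})$ such that the two events involving them in \eqref{eqmain} have vanishing probability. The limit superior of the left side of \eqref{eqmain} is then at most $2\limsup\prob(\widehat\sigma<\sigma)$. By (A3), this tends to $0$ as $\sigma\to0$. \eop

\subsection{Proof of Proposition \ref{propfail}}
We describe one trajectory; the other is an independent copy. Let $\zeta_0,\zeta_1,\dots$ be independent uniform signs. With actions in $\{0,1\}$, put $S_0=\zeta_0$ and $S_{t+1}=A_t\zeta_{t+1}$. The sums $G_u=\sum_{t=1}^u\zeta_{t-1}\zeta_{t+1}$ form a simple random walk. Let $z$ be the upper $\alpha/2$-quantile of $N(0,1)$, and fix $0<y<1/2$. Let $\tau$ be the first $u\ge yT$ with $G_u>(z+1)\sqrt u$, capped at $\lfloor T/2\rfloor$. The policy is $A_t=\mathbb{I}(t\le\tau+2)$. Then $A_t$ depends only on $\zeta_0,\dots,\zeta_{t-2}$. It can be computed from the observed history, because the states equal the signs until the action switches to $0$.

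Use the exact CCFs as learners. If $A_t=0$, the forward residual at time $t$ is $0$. If $A_t=1$, it is $i\zeta_{t+1}\sin\mu_1$. In that case $X_{t-1}=(\zeta_{t-1},1)^\top$ and $X_t=(\zeta_t,1)^\top$. Since $\zeta_{t-1}$ is independent of $(A_t,\zeta_t)$, the backward residual is $ie^{i\nu_{1,2}}\zeta_{t-1}\sin\nu_{1,1}$. The product of the residuals is thus $A_t\zeta_{t-1}\zeta_{t+1}$ times an almost surely nonzero constant. As $\tau\ge yT$, (A3) holds. Conditions (A2) and (A4) are immediate.

With superscripts marking the two trajectories, the test rejects exactly when
\[
\big|G^{(1)}_{\tau^{(1)}+2}+G^{(2)}_{\tau^{(2)}+2}\big|>z\,(\tau^{(1)}+\tau^{(2)}+4)^{1/2}.
\]
If both walks cross their boundary by time $T/2$, the left side is at least $(z+1)(\tau^{(1)}+\tau^{(2)})^{1/2}-4$. The test then rejects for large $T$. By Donsker's theorem, the limit inferior of each crossing probability is at least
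\[
\prob\Big\{\sup_{y\le t\le1/2}\mathbb{W}(t)/\sqrt t>z+1\Big\},
\]
where $\mathbb{W}$ is a standard Brownian motion. By the law of the iterated logarithm at zero, this tends to $1$ as $y\to0$. Taking $y$ small enough proves the claim. \eop

\end{document}
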